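# Single-Server Private Linear Transformation: The Fixed Field Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Linear Transformation with joint privacy, a user computes $L$ independent linear combinations of $D$ out of $K$ messages held by a server, without revealing which $D$ messages are involved. Heidarzadeh, Esmati, and Sprintson gave the optimal download, taken over all finite fields, as $K-D+L$ messages. This paper asks what the download becomes when the field of coefficients is fixed and the dataset grows. Let the field have order $q=p^m$, and suppose that each of the $D$ messages actually occurs in the computation. We show that the optimal download is of order
$$(K-D)^{1-1/d}K^{1/d},\qquad d=Lm(p-1).$$
The bounds match up to a constant factor in characteristic two, and up to a logarithmic factor otherwise. Thus a larger field can be polynomially worse than a smaller one. For one linear combination and $q\ge3$, we prove that a constant fraction of the download can be saved exactly when $D/K$ exceeds $1/q$, and we find the exact capacity below this threshold. We also find the exact fixed-field capacity for arbitrary full-rank coefficient matrices, and for MDS coefficient matrices with $L\geq 2$ and $K\ge q^2$.

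**Index Terms.** Private Linear Transformation, Private Function Computation, Single Server, Field Size, Polynomial Method, Matching Vector Families.

## I. Introduction

The problem of *Private Linear Transformation with Joint Privacy (JPLT)* was formulated by Heidarzadeh, Esmati, and Sprintson [1]. A server holds $K$ messages over $\mathbb F_q$, and a user wants to multiply $D$ of them by an $L\times D$ coefficient matrix. The set of $D$ messages must remain secret, but the coefficients need not. The protocols in [1] download only $K-D+L$ messages. They include as a special case an earlier protocol for Private Linear Computation (PLC), where $L=1$ [2].

The saving comes from the randomness of the coefficients. The query presents a plausible coefficient matrix on every $D$-subset of the messages, and the server cannot tell which one is real. This gives the field an unusual role. In many coding problems, a small field is harmless because symbols can be grouped into symbols of an extension field. That does not work here, since a decoy with entries outside $\mathbb F_q$ is not plausible. It is noted in [1] that the capacity may depend on $q$, but the results there concern the supremum over $q$, and the protocols use fields that grow with $K$. The multi-server extensions [3], [4] also allow large fields.

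In an application, the field comes with the computation, and it is the dataset that grows. We therefore ask for the capacity of JPLT over a fixed field.

The closest earlier work on field dependence is by Lu and Jafar [5], for single-server information retrieval with private coded side information. They showed that the binary field is the worst case, because its only nonzero coefficient is known to the server, and they settled certain parameter choices over other fields. Their work does not treat JPLT, or the scaling of the download over a fixed nonbinary field.

Our problem turns out to contain a known combinatorial one. For $L=1$ and $D=K-1$, the optimal download equals the least dimension of a *matching vector family* of size $K$ over $\mathbb F_q$. Over a fixed prime field, this dimension is known to be of order $K^{1/(p-1)}$ (see [6], [7]). The corresponding rank argument for prime powers goes back at least to Blokhuis and Moorhouse [8]. We claim no new combinatorics in that case. The main task is to find the joint dependence on $K$ and $K-D$.

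### A. Main Contributions

In [1], the coefficient matrix is either maximum distance separable (MDS), called *Model I*, or of full rank, called *Model II*. A matrix in Model II may have all-zero columns, so some of the $D$ messages may go unused. We add *Model III*, in which the matrix has full rank and no all-zero column.¹ For $L=1$, Models I and III coincide. For general $L$, Model III is meaningful for every $D$ over every field, whereas MDS matrices may not exist.

All three models have the same capacity in the limit of large fields. Over a fixed field, we prove the following.

1. Under Model III, the download is of order $(K-D)^{1-1/d}K^{1/d}$, up to a logarithmic factor in odd characteristic.
2. For $L=1$ and $q\geq 3$, the largest possible saving over downloading the whole dataset is bounded for $D/K<1/q$, logarithmic at $D/K=1/q$, and linear for $D/K>1/q$.
3. Under Model II, the field does not matter. Under Model I with $L\ge2$ and $K\ge q^2$, at most one message can be saved.

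All converse bounds cover non-linear protocols and messages of any length.

¹ *This class of matrices is mentioned as an open case in a comment in the arXiv source file of [1].*

### B. Notation

We write $[n]=\{1,\dots,n\}$, and $e$ is the base of the natural logarithm. The $i$th entry of a vector $f$ is $f(i)$, and the *zero set* of $f$ is $\{i:f(i)=0\}$. The restriction of $f$ to a set $W$ is $f_W$. The entrywise product of two vectors is $f*g$, and the dual of a linear code $\mathcal C$ is $\mathcal C^\perp$. Bold symbols denote the random variables of a protocol.

## II. Problem Setup

### A. Models and Assumptions

Fix $q=p^m$ with $p$ prime, and integers $1\le L\le D<K$. Throughout, let
$$t=K-D,\qquad n=K/t,\qquad s=Lm,\qquad d=s(p-1).$$

The messages are the rows of a uniformly random $K\times N$ matrix $\mathbf X$ over $\mathbb F_q$. Each has entropy $B=N\log_2q$. The support $\mathbf W$ is uniform over the $D$-subsets of $[K]$. The coefficient matrix $\mathbf V$ is uniform over one of the following sets of $L\times D$ matrices over $\mathbb F_q$, which we assume to be nonempty.

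- *Model I:* the set $\mathbb V_{\rm I}$ of matrices whose $L\times L$ submatrices are all invertible.
- *Model II:* the set $\mathbb V_{\rm II}$ of matrices of rank $L$.
- *Model III:* the set $\mathbb V_{\rm III}$ of matrices of rank $L$ with no all-zero column.

The variables $\mathbf X,\mathbf W,\mathbf V$ are independent. Let $U^{[W,V]}$ be the $L\times K$ matrix that equals $V$ on the columns in $W$ and is zero elsewhere. The user's demand is $\mathbf Z=U^{[\mathbf W,\mathbf V]}\mathbf X$.

### B. Privacy and Recoverability Conditions

The user forms a discrete query $\mathbf Q$ from $\mathbf W$, $\mathbf V$, and private randomness. The answer $\mathbf A$ is a function of $\mathbf Q$ and $\mathbf X$. As in [1], *joint privacy* means that $\mathbf Q$ is independent of $\mathbf W$, and *recoverability* means that $H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.

### C. Problem Statement

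The *optimal download* $\Delta$ is the infimum of $H(\mathbf A)/B$ over all message lengths $N$ and all protocols meeting both conditions, with $q$ held fixed. The capacity over $\mathbb F_q$ is $L/\Delta$. Our goal is to determine $\Delta_{\rm I}$, $\Delta_{\rm II}$, and $\Delta_{\rm III}$, the optimal downloads in the three models.

## III. Main Results

Theorems 1, 2, and 3 are proved in Sections V, VI, and VII, respectively.

**Theorem 1.** *There is a constant $c$, depending only on $q$ and $L$, such that for all $K$ and $D$,*
$$\frac16\,t\Big(\frac Kt\Big)^{1/d}\ \le\ \Delta_{\rm III}\ \le\ c\,t\Big(\frac Kt\Big)^{1/d}\cdot\begin{cases}1,&p=2\text{ or }t=1,\\ \ln(eK/t),&\text{otherwise.}\end{cases}$$
*For $L=1$, the same bounds hold for $\Delta_{\rm I}$.*

We reduce the problem to finding a linear code of small dimension in which every $t$-set is the zero set of a codeword. The converse uses the polynomial method, since testing whether an element of $\mathbb F_{q^L}$ is zero is a polynomial of degree $d$ over $\mathbb F_p$. For achievability, we use a hierarchy of binary codes in characteristic two, and hashing together with an independent transversal argument in odd characteristic.

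For $r\ge1$, define
$$\delta_r=\frac{q^{r-1}-1}{q^r-1}.$$
These numbers increase from $\delta_1=0$ to the limit $1/q$.

**Theorem 2.** *Let $L=1$ and $q\ge3$. Fix $\delta\in(0,1)$, let $D=\lfloor\delta K\rfloor$, and let $K\to\infty$.*

1. *If $\delta_r<\delta\le\delta_{r+1}$, then $\Delta_{\rm I}=K-r$ for all sufficiently large $K$.*
2. *If $\delta=1/q$, then $K-\Delta_{\rm I}=\Theta(\log K)$.*
3. *If $\delta>1/q$, then $K-\Delta_{\rm I}=\Theta(K)$.*

The converse applies Plotkin's averaging argument to the dual of the downloaded code. Achievability follows from a character sum.

**Theorem 3.** *Over every finite field, the following hold.*

1. *$\Delta_{\rm II}=K-D+L$.*
2. *Let $2\le L<D$ and $K\ge q^2$. Then $\Delta_{\rm I}=K-1$ if the $[D,D-L]$ MDS codes over $\mathbb F_q$ contain a word of weight $D$, and $\Delta_{\rm I}=K$ otherwise.*

The first part removes the requirement $q\ge K$ from the Model II result of [1]. In the second part, recall that the weight distribution of an MDS code is determined by its parameters [9, Ch. 11]. For $D\le q+1$, the case $\Delta_{\rm I}=K$ occurs only at $(D,L)=(q+1,q-1)$, by [10, Theorems 6 and 10].

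**Remark 1.** Take $L=1$ and $D=K-1$, where a large field gives a download of $2$. Theorem 1 gives the following orders of growth.

| $q$ | 2 | 3 | 4 | 5 | 8 | 11 | 256 |
|---|---|---|---|---|---|---|---|
| $\Delta_{\rm I}$ | $K$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/4}$ | $K^{1/3}$ | $K^{1/10}$ | $K^{1/8}$ |

So the capacity is not monotone in $q$. For large $K$, computing over $\mathbb F_{11}$ is polynomially cheaper than computing over $\mathbb F_{256}$.

**Remark 2.** Under Model III, asking for more combinations can reduce the total download. Over $\mathbb F_2$, one combination costs $\Theta(K)$ messages, while two cost $\Theta(\sqrt{K(K-D)})$. With two combinations, each column of $V$ has three possible values instead of one, and this randomness hides the support.

**Remark 3.** For fixed $q$ and $L$, the capacity of Model III is within a constant factor of $L/(K-D+L)$ if and only if $K-D=\Omega(K)$. In that range, downloading the whole dataset is already optimal up to a constant factor.

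## IV. JPLT Protocols and Linear Codes

A description of linear protocols by ensembles of codes is given in [1, Section IV]. We first show that such ensembles capture all protocols over a fixed field.

Let $\mathbb V$ be any nonempty set of $L\times D$ matrices. An *ensemble for $\mathbb V$* consists of a random linear code $\mathcal C\subseteq\mathbb F_q^K$ and random matrices $V_W$, one for each $D$-set $W$, jointly distributed so that:

- each $V_W$ is uniform over $\mathbb V$;
- the rows of each $U^{[W,V_W]}$ lie in $\mathcal C$.

Let $\Delta(\mathbb V)$ be the minimum of $\mathbb E\dim\mathcal C$ over all ensembles for $\mathbb V$.

**Proposition 1.** *In each of the three models, $\Delta=\Delta(\mathbb V)$.*

*Proof:* Consider any protocol. For a query $Q$, let $\mathcal C_Q$ be the set of all $f\in\mathbb F_q^K$ such that $f\mathbf X$ is a function of the answer to $Q$. This set is a linear code. Since $\mathbf X$ is uniform and independent of $\mathbf Q$,
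$$H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge B\cdot\mathbb E\dim\mathcal C_{\mathbf Q}.$$

Draw $Q$ from the law of $\mathbf Q$. For each $W$, draw $V_W$ from the law of $\mathbf V$ given $\mathbf W=W$ and $\mathbf Q=Q$. Joint privacy ensures that this law is defined. It also ensures that $V_W$ has the law of $\mathbf V$ given $\mathbf W=W$, which is uniform. By recoverability, the rows of $U^{[W,V_W]}$ lie in $\mathcal C_Q$. Hence $\Delta\ge\Delta(\mathbb V)$.

Conversely, take an optimal ensemble. A user holding $(W,V)$ samples it conditionally on $V_W=V$, and sends the reduced echelon generator matrix $G$ of $\mathcal C$. The server returns $G\mathbf X$, which determines the demand. Because $\mathbf V$ is uniform, $G$ has the same law for every $W$, so the protocol is private. Finally,
$$H(\mathbf A)\le B\cdot\mathbb E\dim\mathcal C+\log_2(K+1),$$
where the last term accounts for the length of the answer. Letting $N\to\infty$ completes the proof. ∎

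The next lemma, with Proposition 1, is the converse of [1].

**Lemma 1.** *Suppose that, for every $t$-set $T$, a linear code of length $K$ has $L$ independent words vanishing on $T$. Then its dimension $k$ is at least $t+L$.*

*Proof:* Choose $T$ so that the corresponding columns of a generator matrix have rank $\min(k,t)$. The words vanishing on $T$ form a space of dimension $k-\min(k,t)$. ∎

**Lemma 2.** *If $\mathbb V\subseteq\mathbb V'$ and $|\mathbb V|\ge(1-\varepsilon)|\mathbb V'|$, then $\Delta(\mathbb V)\le\Delta(\mathbb V')+\varepsilon K\binom Kt$.*

*Proof:* Take an optimal ensemble for $\mathbb V'$. Replace each $V_W\notin\mathbb V$ by an independent uniform element of $\mathbb V$. If any replacement occurs, replace $\mathcal C$ by $\mathbb F_q^K$. The result is an ensemble for $\mathbb V$, and a replacement occurs with probability at most $\varepsilon\binom Kt$. ∎

A given column of a uniform matrix in $\mathbb V_{\rm II}$ is zero with probability at most $q^{-L}$. Thus Lemmas 1 and 2 and Theorem 3(1) show that $\Delta_{\rm III}\to K-D+L$ as $q\to\infty$, as claimed in Section I.

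We now define the codes that govern the fixed-field problem. A linear code of length $K$ is *$t$-isolating* if every $t$-subset of $[K]$ is exactly the zero set of some codeword. Let $\mathbb F=\mathbb F_{q^L}=\mathbb F_{p^s}$, and let $\kappa$ be the least dimension of a $t$-isolating code over $\mathbb F$.

Fix a basis of $\mathbb F$ over $\mathbb F_q$. It identifies a matrix over $\mathbb F_q$ having $L$ rows with a vector over $\mathbb F$. All-zero columns correspond to zero entries. Multiplication by a scalar in $\mathbb F$ corresponds to left multiplication by an $L\times L$ matrix over $\mathbb F_q$.

## V. Proof of Theorem 1

Section V-A proves the converse. Section V-B turns an isolating code into a protocol, and Sections V-C and V-D construct the codes.

### A. Converse Proof

**Lemma 3.** $\Delta_{\rm III}\ge\kappa$.

*Proof:* Take any outcome of an ensemble for $\mathbb V_{\rm III}$. The $\mathbb F$-span of $\mathcal C$ has dimension $\dim\mathcal C$ over $\mathbb F$. For every $W$, it contains the vector $U^{[W,V_W]}$, whose zero set is $[K]\setminus W$. So it is $t$-isolating. ∎

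The following argument combines the $p$-rank method [8] with the products of indicator polynomials that Radhakrishnan, Sen, and Venkatesh used for set membership [11].

**Lemma 4.** *At most $\big(e(1+k/t)\big)^{dt}$ sets of size $t$ are zero sets of words in a $k$-dimensional code over $\mathbb F$.*

*Proof:* Parametrize the code $\mathbb F_p$-linearly by $x\in\mathbb F_p^{sk}$. The $i$th entry of the codeword has $s$ coordinates over $\mathbb F_p$, which are linear forms $\ell_{i,1}(x),\dots,\ell_{i,s}(x)$. For a $t$-set $T$, define
$$P_T(x)=\prod_{i\in T}\prod_{j=1}^s\big(1-\ell_{i,j}(x)^{p-1}\big).$$
This polynomial has degree at most $dt$. It equals $1$ if the codeword vanishes on $T$, and $0$ otherwise.

For each $t$-set $T$ that is a zero set, let $x_T$ represent a corresponding word. Then $P_T(x_{T'})$ is $1$ for $T=T'$ and $0$ for $T\ne T'$. These polynomials are therefore linearly independent. Since $s\le d$, their number is at most
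$$\binom{sk+dt}{dt}\le\Big(\frac{e(sk+dt)}{dt}\Big)^{dt}\le\big(e(1+k/t)\big)^{dt}.\qquad∎$$

Lemma 1, applied with $L=1$, gives $\kappa>t$. Hence
$$n^t\le\binom Kt\le(2e\kappa/t)^{dt}.$$
Thus $\kappa\ge tn^{1/d}/(2e)\geq tn^{1/d}/6$, and Lemma 3 proves the converse.

**Remark 4.** The converse is robust to leakage. Suppose that we only require $I(\mathbf W;\mathbf Q)\le\gamma t$ bits. By Lemma 4, at most $(e(1+\dim\mathcal C_Q/t))^{dt}$ supports are consistent with a query $Q$. Since $H(\mathbf W\mid\mathbf Q)\ge t\log_2n-\gamma t$, Jensen's inequality gives
$$H(\mathbf A)/B\ge t\big(e^{-1}(2^{-\gamma}n)^{1/d}-1\big).$$

### B. Achievability Scheme

Fix a public $t$-isolating code over $\mathbb F$ with basis $g_1,\dots,g_\kappa$. For each $t$-set $T$, fix a word $f_T$ with zero set $T$. The *Isolating Code protocol* applies to the set $\mathbb V'$ of all matrices with no all-zero column.

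**Step 1:** The user views $V$ as a vector $(v_i)_{i\in W}$ of nonzero elements of $\mathbb F$, and sets $T=[K]\setminus W$. For $i\in W$, let $\lambda_i=v_i/f_T(i)$. For $i\in T$, let $\lambda_i$ be an independent uniform nonzero element. The query is $\lambda$.

**Step 2:** The server returns $A_j=\sum_{i=1}^K\lambda_ig_j(i)X_i\in\mathbb F^N$ for each $j\in[\kappa]$.

**Step 3:** The user writes $f_T=\sum_jc_jg_j$ and computes $\sum_jc_jA_j=\sum_{i\in W}v_iX_i$. Its $L$ coordinates over $\mathbb F_q$ form the demand.

An example is given in the Appendix. For $L\ge2$, we pass from $\mathbb V'$ to $\mathbb V_{\rm III}$ by Lemma 2, which preserves perfect privacy.

**Lemma 5.** *If $L=1$, then $\Delta_{\rm I}=\Delta_{\rm III}=\kappa$. For any $L$, if $t\le K/10$, then $\Delta_{\rm III}\le L\kappa+2q^L$.*

*Proof:* Let $\lambda$ be uniform over $(\mathbb F\setminus\{0\})^K$, and put $V_W=(\lambda*f_{[K]\setminus W})_W$. Each $V_W$ is uniform over $\mathbb V'$. Let $\mathcal C$ be the $\mathbb F_q$-span of the rows of the matrices $\lambda*g_1,\dots,\lambda*g_\kappa$. It contains the rows of every $\lambda*f_T$, so $\Delta(\mathbb V')\le L\kappa$. For $L=1$ we have $\mathbb V'=\mathbb V_{\rm III}$, and Lemma 3 gives equality.

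In general, a matrix in $\mathbb V'$ has rank less than $L$ only if all its columns lie in a hyperplane of $\mathbb F_q^L$. There are fewer than $q^L$ hyperplanes, and each contains a uniform nonzero column with probability at most $1/q$. So Lemma 2 applies with $\varepsilon=q^{L-D}$. For $t\le K/10$, we have $\binom Kt\le2^{K/2}$ and $D\ge0.9K$. Therefore
$$\varepsilon K\binom Kt\le q^LK2^{-0.4K}\le2q^L.\qquad∎$$

If $t>K/10$, downloading all $K<10t$ messages already meets the upper bound of Theorem 1. It remains to bound $\kappa$, which is done in Lemmas 6, 7, and 10.

Let $\beta_1,\dots,\beta_s$ be a basis of $\mathbb F$ over $\mathbb F_p$. Let $a_1,\dots,a_d$ be a list containing each basis element exactly $p-1$ times, and let $\sigma=a_1+\dots+a_d$. Comparing coordinates gives two facts.

- **(F1)** Every element of $\mathbb F$ is the sum of a sublist of $a_1,\dots,a_d$. Only the empty sublist sums to zero.
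- **(F2)** The element $\sigma$ is not a sum of fewer than $d$ basis elements, even with repetitions.

### C. Isolating Codes for $t=1$ and for Characteristic Two

The case $t=1$ is a variant of the standard construction of matching vectors.

**Lemma 6.** *If $t=1$, then $\kappa\le2dK^{1/d}$.*

*Proof:* Identify $[K]$ with a subset of $[b]^d$, where $b=\lceil K^{1/d}\rceil$. Take the code spanned by the $db$ vectors $y\mapsto\mathbb 1[y_j=u]$. For each $x$, it contains
$$f_x(y)=\sum_{j=1}^da_j\,\mathbb 1[y_j\ne x_j].$$
By (F1), the zero set of $f_x$ is $\{x\}$. ∎

For larger $t$, we narrow down the zero set in $d$ stages. Each stage prescribes values only at the positions left by the previous stage. Storing prescribed values by solving a random linear system is an idea from retrieval data structures [12].

**Lemma 7.** *If $p=2$, then $\kappa\le2d(d+1)\,tn^{1/d}$.*

*Proof:* Here $d=s$. Let $b=\lceil n^{1/d}\rceil\ge2$. Identify $[K]$ with a set of leaves in a forest of $t$ complete $b$-ary trees of depth $d$, with the roots at level $0$. Let $\pi_j(i)$ be the ancestor of leaf $i$ at level $j$.

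Fix $j\in[d]$, and assign to each node at level $j$ an independent uniform column in $\mathbb F_2^{(d+1)tb}$. For a given set of $t$ nodes at level $j-1$, the columns of their $tb$ children are dependent with probability less than $2^{-dtb}$. The number of such sets is at most $(eb^{d-1})^t\le2^{dtb}$.

Hence there is a binary code $\mathcal E_j$ on level $j$, of dimension at most $(d+1)tb$, whose words take all possible patterns on the children of any $t$ or fewer nodes. Our code is the $\mathbb F$-span of the vectors $g\circ\pi_j$ with $g\in\mathcal E_j$ and $j\in[d]$. Its dimension is at most $d(d+1)tb$.

Given a $t$-set $T$, let $T_0$ be the set of all roots, and let $T_j=\pi_j(T)$ for $j\ge1$. Choose $w_j\in\mathcal E_j$ that is $0$ on $T_j$ and $1$ on all other children of $T_{j-1}$. Put
$$f(i)=\sum_{j=1}^d\beta_j\,w_j(\pi_j(i)).$$
This word vanishes on $T$. For $i\notin T$, let $j$ be least with $\pi_j(i)\notin T_j$. Then $w_j(\pi_j(i))=1$. Since the $\beta_j$ are independent over $\mathbb F_2$, we get $f(i)\ne0$. ∎

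### D. Isolating Codes in Odd Characteristic

For odd $p$ we have $d>s$. Several stages would have to share a coordinate of $\mathbb F$, and their uncontrolled values could cancel. We use instead a structure resembling a Bloom filter [13], in which each index has several options. The options are then chosen so that there are no false positives.

The choice is made by the following lemma. It is Haxell's criterion for independent transversals [14], with forbidden sets of any size. We include the proof, which follows her alternating tree argument.

**Lemma 8.** *Let $O_1,\dots,O_t$ be disjoint finite sets, and write $O_I=\bigcup_{j\in I}O_j$. Let certain nonempty subsets of $O_{[t]}$ be called conflicts. Suppose that for every nonempty $I\subseteq[t]$ and every $S\subseteq O_I$ with $|S|\le2|I|-2$, there is $v\in O_I\setminus S$ such that no conflict $E$ satisfies $v\in E\subseteq S\cup\{v\}$. Then some set consisting of one element from each $O_j$ contains no conflict.*

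*Proof:* A *partial solution* is a set that contains no conflict and has at most one element in each class $O_j$. Let $I_0$ index the classes met by a largest partial solution. Suppose that some $j_0\in[t]$ is not in $I_0$.

A *state* is a tuple $(P;x_1,Y_1;\dots;x_r,Y_r)$ with $r\ge0$. Here $P$ is a partial solution meeting exactly the classes in $I_0$. The $x_u$ are distinct elements outside $P$. The $Y_u$ are disjoint subsets of $P$, nonempty for $u<r$. For each $u$ we also require:

- **(a)** $x_u$ lies in $O_{j_0}$ or in a class meeting $Y_1\cup\dots\cup Y_{u-1}$;
- **(b)** every conflict $E$ with $x_u\in E\subseteq P\cup\{x_1,\dots,x_u\}$ meets $Y_u$.

Choose a state for which $(|Y_1|,\dots,|Y_r|,\infty)$ is lexicographically least.

First suppose that all $Y_u$ are nonempty, which includes the case $r=0$. Let $Y$ be their union, and let $I$ consist of $j_0$ and the indices of the classes meeting $Y$. The set $S=Y\cup\{x_1,\dots,x_r\}$ lies in $O_I$ and has size at most $2|Y|=2|I|-2$. Let $x_{r+1}$ be the element given by the hypothesis. It is outside $P$, since $P\cap O_I=Y$. Appending $x_{r+1}$ and $Y_{r+1}=P\setminus Y$ gives a smaller state, a contradiction.

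So $r\ge1$ and $Y_r=\emptyset$. By (b), no conflict inside $P\cup\{x_1,\dots,x_r\}$ contains $x_r$. If $x_r\in O_{j_0}$, then $P\cup\{x_r\}$ is a larger partial solution, which is impossible. Otherwise, $x_r$ is in the class of some $y\in Y_u$ with $u<r$. Put $P'=(P\setminus\{y\})\cup\{x_r\}$. Then
$$(P';x_1,Y_1;\dots;x_u,Y_u\setminus\{y\})$$
is a state, because a conflict inside $P'\cup\{x_1,\dots,x_u\}$ contains neither $x_r$ nor $y$. This state is smaller, again a contradiction. ∎

From now on, $d\ge2$. Set
$$R=\lceil40\ln(en)\rceil,\qquad M=\lceil200d^3Rt\,n^{1/d}\rceil.$$
Give each index in $[K]$ its own $R$ *options*, each consisting of $d$ *slots*. A map $h$ sends every slot to a *cell* in $[M]$. For an option or a set of options $S$, let $h(S)$ be the set of cells of its slots. For an index $l$ and a set of cells $\Gamma$, let $\mathrm{ld}(l,\Gamma)$ be the number of slots of $l$ that are sent into $\Gamma$.

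Let $J\subseteq[K]$, and call the options of its members the *options of $J$*. Let $S$ be a set of options of $J$. An option $v$ of $J$ is:

- *shared in $J$* if one of its slots has the same cell as another slot of a member of $J$;
- *blocked by $(J,S)$* if some $l\notin J$ satisfies $\mathrm{ld}(l,h(v))\ge1$ and $\mathrm{ld}(l,h(S\cup\{v\}))\ge d$.

**Lemma 9.** *There is a map $h$ with the following property. For every $J$ with $1\le|J|\le t$, and every set $S$ of at most $2|J|-2$ options of $J$, fewer than $R|J|/3$ options of $J$ are shared or blocked.*

*Proof:* Choose the cells of all slots independently and uniformly. Put $\eta=d^2Rt/M$. Since $R\le41\ln(en)\le41dn^{1/d}$, we have
$$\eta\le\frac1{200\,d\,n^{1/d}},\qquad\exp(e\eta R)<2.\tag{1}$$
Fix $J$ and $S$, and let $b=|J|$ and $\theta=e\sqrt{t/b}$. Let $\xi$ be the number of options of $J$ that are shared or blocked.

Reveal the cells of the $dRb$ slots of $J$ one at a time. Let $\nu$ count the slots whose cell has already appeared. At most $2\nu$ options are shared. Each slot repeats a cell with conditional probability at most $dRb/M$, so
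$$\mathbb E\,\theta^{2\nu}\le\Big(1+\frac{\theta^2dRb}M\Big)^{dRb}\le\exp(e^2\eta Rb)\le\exp(Rb/24).\tag{2}$$

Now condition on these cells, and let $\Gamma$ be the set they form. For $l\notin J$, let $\xi_l$ count the unshared options that are blocked because of $l$. The $\xi_l$ are conditionally independent. Unshared options have disjoint sets of cells, so $\xi_l\le\mathrm{ld}(l,\Gamma)$.

If $\xi_l\ge1$, there are an option $v$ of $J$ and $d$ distinct slots of $l$ such that the first slot is sent into $h(v)$ and the others into $h(S\cup\{v\})$. These two sets have at most $d$ and $2db$ cells. Summing over $v$ and the $d$ slots, and averaging over the remaining slots of $l$, we get
$$\mathbb E\,\theta^{\xi_l}\le1+Rb\,(dR)^d\,\frac dM\Big(\frac{2db}M\Big)^{d-1}\theta^d\Big(1+\frac{\theta dRb}M\Big)^{dR}.$$
Since $\theta b\le et$, the last factor is less than $2$ by (1). Since $d\ge2$, we have $\theta^d\le e^d(t/b)^{d-1}$. Hence $\mathbb E\,\theta^{\xi_l}\le1+Rb(2e\eta)^d/t$, and
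$$\prod_{l\notin J}\mathbb E\,\theta^{\xi_l}\le\exp\big(Rb\,n(2e\eta)^d\big)\le\exp(Rb/24).\tag{3}$$

We have $\xi\le2\nu+\sum_l\xi_l$. By (2), (3), and Markov's inequality,
$$\Pr(\xi\ge Rb/3)\le e^{Rb/12}\,\theta^{-Rb/3}\le\big(e^{-R/4}\,b/t\big)^b.$$
There are at most $(eK/b)^b(eR/2)^{2b}$ pairs $(J,S)$ with $|J|=b$. Using $en\le e^{R/40}$ and $R\ge40$, the total probability of failure is at most
$$\sum_{b\ge1}\big((eR/2)^2e^{-9R/40}\big)^b\le\sum_{b\ge1}0.4^b<1.\qquad∎$$

**Lemma 10.** *If $d\ge2$, then $\kappa\le10^4d^3\,tn^{1/d}\ln(en)$.*

*Proof:* Take $h$ from Lemma 9. For each cell $c$, define $z_c\in\mathbb F^K$ by $z_c(l)=\mathrm{ld}(l,\{c\})\bmod p$. The all-ones vector and the $z_c$ span a code of dimension at most $M+1$, which meets the stated bound. We show that this code is $t$-isolating. Fix a $t$-set $T$.

*Ordering $T$.* We label its members $i_t,i_{t-1},\dots,i_1$, in that order. Let $J$ be the set of unlabeled members, with $|J|=j$. By Lemma 9 with $S=\emptyset$, some member of $J$ has more than $2R/3$ options that are not shared in $J$. Label it $i_j$, and let $O_j$ be the set of these options. Every option in $O_j$ has $d$ distinct cells, and each such cell $c$ satisfies
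$$\mathrm{ld}(i_j,\{c\})=1,\qquad\mathrm{ld}(i_{j'},\{c\})=0\quad\text{for }j'<j.\tag{4}$$

*Choosing options.* Define a conflict to be an inclusion-minimal set $E\subseteq O_{[t]}$ for which some $l\notin T$ has $\mathrm{ld}(l,h(E))\ge d$. We check the hypothesis of Lemma 8. Given $I$ and $S$, put $J=\{i_j:j\in I\}$. The set $O_I$ has more than $2R|I|/3$ options, and fewer than $R|I|/3$ of them are blocked by $(J,S)$. Since $|S|<R|I|/3$, some $v\in O_I\setminus S$ is not blocked.

Suppose that a conflict $E$, with witness $l$, satisfies $v\in E\subseteq S\cup\{v\}$. By the minimality of $E$, some slot of $l$ is sent into $h(v)$. Then $v$ is blocked, a contradiction.

Lemma 8 therefore gives options $v_j\in O_j$ such that $\Gamma=h(\{v_1,\dots,v_t\})$ satisfies
$$\mathrm{ld}(l,\Gamma)<d\quad\text{for all }l\notin T.\tag{5}$$
Write $c_{j,1},\dots,c_{j,d}$ for the cells of $v_j$. By (4), these $dt$ cells are distinct.

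*Building the codeword.* Start with the vector $f$ whose entries all equal $\sigma$. For $j=1,\dots,t$ in turn, use (F1) to write the current value of $f(i_j)$ as $\sum_{u\in\Lambda}a_u$ with $\Lambda\subseteq[d]$. Then subtract $\sum_{u\in\Lambda}a_uz_{c_{j,u}}$ from $f$. By (4), this makes $f(i_j)$ zero and leaves $f(i_1),\dots,f(i_{j-1})$ unchanged. So the final word vanishes on $T$.

For $l\notin T$, (5) shows that $f(l)$ equals $\sigma$ minus a sum of fewer than $d$ basis elements. By (F2), $f(l)\ne0$. ∎

Since $d\ge2$ whenever $p$ is odd, Lemmas 5, 6, 7, and 10 complete the proof of Theorem 1.

## VI. Proof of Theorem 2

Here $L=1$. By Lemma 5, $K-\Delta_{\rm I}$ is the largest dimension of the dual of a $t$-isolating code over $\mathbb F_q$. We will use the estimates
$$\tfrac23\,q^{-r}\ \le\ \frac1q-\delta_r=\frac{q-1}{q(q^r-1)}\ \le\ q^{-r}.\tag{6}$$

### A. Converse Proof

**Lemma 11.** *If the dual of a $t$-isolating code has dimension at least $r\ge1$, then $\delta_rK\le D-2$.*

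*Proof:* Suppose that a nonzero dual word $y$ has at least $D-1$ zeros. Let $W$ consist of $D-1$ of these zeros and one nonzero position. A codeword with support exactly $W$ is not orthogonal to $y$, a contradiction. So every nonzero dual word has at most $D-2$ zeros.

In an $r$-dimensional code, each coordinate vanishes on at least a fraction $\delta_r$ of the nonzero words. Hence some nonzero word has at least $\delta_rK$ zeros. ∎

If $\delta\le\delta_{r+1}$, Lemma 11 gives $K-\Delta_{\rm I}\le r$. If $\delta=1/q$, Lemma 11 and (6) give $K-\Delta_{\rm I}\le\log_qK$.

### B. Achievability Scheme

We run the Isolating Code protocol with the following codes.

**Lemma 12.** *Let $q\ge3$. Let $\mathcal H$ be a $[K,r]$ code whose nonzero words have at most $D-2r$ zeros. Then $\mathcal H^\perp$ is $t$-isolating.*

*Proof:* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The number of words of $\mathcal H^\perp$ whose support is a given $D$-set $W$ equals
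$$q^{-r}\sum_{y\in\mathcal H}\ \prod_{i\in W}\ \sum_{a\ne0}\chi(a\,y(i)).$$
The innermost sum is $q-1$ if $y(i)=0$, and $-1$ otherwise. So the count is at least
$$q^{-r}\big((q-1)^D-(q^r-1)(q-1)^{D-2r}\big).$$
This is positive, because $(q-1)^2\ge q$. ∎

Let the $K$ columns of a generator matrix of $\mathcal H$ run cyclically through representatives of the one-dimensional subspaces of $\mathbb F_q^r$. Every nonzero combination of its rows has at most $\delta_rK+q^r$ zeros. Thus Lemma 12 applies whenever
$$\delta_rK+q^r+2r\le D.$$
If $\delta>\delta_r$, this holds for large $K$, which proves part 1. If $\delta=1/q$, then by (6) it holds whenever $q^{2r}\le K/3$, which proves part 2.

Finally, let $\delta>1/q$, and fix $\delta'\in(1/q,\delta)$. Since $1-\delta'<1-1/q$, the Gilbert–Varshamov bound [9] gives, for all large $K$, linear codes of relative distance at least $1-\delta'$ and rate bounded away from zero. Choose a subcode of dimension $r=\Theta(K)$ with $2r\le D-\delta'K$. Lemma 12 then proves part 3.

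## VII. Proof of Theorem 3

### A. Converse Proof

Lemma 1 gives $\Delta_{\rm II}\ge K-D+L$. For Model I with $L=D-1$, it gives $\Delta_{\rm I}\ge K-1$. This is the required bound in that case, since a $[D,1]$ MDS code has a word of weight $D$.

Now let $2\le L\le D-2$. An MDS code of dimension at least $2$ has redundancy at most $q-1$ [9, Ch. 11]. Applying this to the code and its dual gives $D-L\le q-1$ and $D\le2q-2$.

Take any outcome of an ensemble for $\mathbb V_{\rm I}$, and let $y\in\mathcal C^\perp$ be nonzero. Each restriction $y_W$ lies in the dual of the code generated by $V_W$. Its weight is therefore $0$ or at least $L+1$. If $y$ had $D-L$ zeros, a set $W$ containing them and a nonzero position would violate this. So $y$ has at most $D-L-1\le q-2$ zeros.

As in Lemma 11, a two-dimensional code has a nonzero word with at least $\delta_2K=K/(q+1)>q-2$ zeros. Hence $\dim\mathcal C^\perp\le1$, and $\Delta_{\rm I}\ge K-1$.

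Moreover, a nonzero $y\in\mathcal C^\perp$ has weight at least $q^2-q+2\ge D$. Choosing $W$ inside its support gives a word of weight $D$ in a $[D,D-L]$ MDS code. If no such word exists, then $\mathcal C=\mathbb F_q^K$ and $\Delta_{\rm I}=K$.

### B. Achievability Scheme

By Proposition 1, it suffices to exhibit ensembles.

*Model II.* Let $\mathcal C$ be a uniformly random subspace of dimension $t+L$. For each $W$, its words supported within $W$ form a space of dimension at least $L$. Choose $V_W$ uniformly among the rank-$L$ matrices $V$ for which the rows of $U^{[W,V]}$ lie in $\mathcal C$.

The law of $\mathcal C$ is invariant under invertible linear maps acting on the coordinates in $W$. So the law of $V_W$ is invariant under right multiplication by invertible $D\times D$ matrices. This action is transitive on $\mathbb V_{\rm II}$, so $V_W$ is uniform.

*Model I.* A download of $K$ is always possible. Suppose that the $[D,D-L]$ MDS codes have words of weight $D$. Let $y$ be uniform over $(\mathbb F_q\setminus\{0\})^K$, and let $\mathcal C=y^\perp$. Choose $V_W$ uniformly among the MDS matrices whose rows are orthogonal to $y_W$.

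Every matrix in $\mathbb V_{\rm I}$ is orthogonal to the same positive number of vectors of weight $D$. By column scaling, every vector of weight $D$ is orthogonal to the same number of matrices in $\mathbb V_{\rm I}$. Hence $V_W$ is well defined and uniform, and $\Delta_{\rm I}\le K-1$. ∎

## VIII. Conclusion and Future Work

We studied single-server JPLT over a fixed field. The large-field capacity persists when the coefficient matrix may have all-zero columns. When every message in the support must be used, the download instead follows a power law with exponent $1/(Lm(p-1))$. We also located the support density above which a constant fraction of the download can be saved for one linear combination.

Several questions remain open.

1. In odd characteristic with $K-D\ge2$, the bounds in Theorem 1 differ by a logarithmic factor. For $q=3$, $L=1$, and $D=K-2$, we do not know whether a download of $O(\sqrt K)$ is possible.
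2. For $L=1$ and $D/K\to\delta>1/q$, the exact fraction of the download that can be saved is unknown.
3. The codes in Lemmas 7 and 10 are obtained probabilistically. Explicit codes with the same parameters would be of interest.

## Appendix: An Example of the Isolating Code Protocol

Let $q=3$, $L=1$, $K=16$, and $D=15$, so that $d=2$. Arrange the messages in a $4\times4$ array, and suppose that the demand omits position $(1,1)$. Below are a possible array $V$ of coefficients, the word $f$ from Lemma 6, and the resulting query $\lambda$:
$$V=\begin{bmatrix}\cdot&1&2&1\\2&2&1&1\\1&2&2&1\\1&1&2&2\end{bmatrix},\quad f=\begin{bmatrix}0&1&1&1\\1&2&2&2\\1&2&2&2\\1&2&2&2\end{bmatrix},\quad\lambda=\begin{bmatrix}2&1&2&1\\2&1&2&2\\1&1&1&2\\1&2&1&1\end{bmatrix}.$$
The entry $\lambda_{11}$ was drawn at random, and every other entry is $V_{ij}/f_{ij}$.

The server returns the four row sums of the array $(\lambda_{ij}X_{ij})$ and three of its column sums, which together determine the fourth. The user obtains the demand by adding the last three row sums and the last three column sums.

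Whichever position is omitted, $\lambda$ is uniform over $\{1,2\}^{16}$, so the support is perfectly hidden. The rate is $1/7$, compared with $1/16$ for downloading the dataset and $1/2$ over a large field.
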